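# Computer control of stochastic reaction networks: How many moments can a single input regulate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of one species of a stochastic reaction network are regulated through a single bounded production rate. The networks considered have mass-action kinetics with at most two reactants, degrade each of their species and satisfy a linear drift condition. Tracking is required at periodic sampling instants. An index $d\in\{0,1,\dots,\infty\}$, read from the list of reactions, is shown to be the exact number of moments that can be regulated, for almost all rate constants. If $n>d$, the first $n$ moments asymptotically obey an algebraic relation, whatever the input. If $n\le d$, then for almost all rate constants each reference in an open and dense subset of the admissible set is tracked by a suitably tuned integral controller. Tracking holds from every initial distribution with finite $n$-th moments and under small parameter errors. One bimolecular reaction between the input and the output makes $d$ infinite. For the two-stage gene expression circuit, tracking holds for all rate constants and every $n$.

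**Keywords:** Stochastic reaction networks; moment control; integral control; structural controllability.

## I. Introduction

Light-responsive promoters and flow cytometry make it possible to close a feedback loop around living cells through a computer [1]. All the cells receive the same input, and the distribution of a reporter across the population is measured. The sensor thus delivers many moments at once, whereas each additional actuator has to be engineered into the cell. This raises the question of how much of the distribution one actuator can regulate.

Briat and Khammash [2] regulated the protein mean of a gene expression circuit through the transcription rate. They regulated the mean and the variance, locally, after adding a second input. Higher-order moments and non-affine propensities were left open, and the mean of a dimerization process was later treated in [3]. Parise, Valcher and Lygeros [4] computed approximations of the mean-variance pairs reachable with time-varying inputs. Benzinger and Khammash [5] showed experimentally that one pulsed input can tune mean and variability separately. Distributions can also be shaped by adding controller species to each cell [6], and the networks whose distributions remain Poisson are characterized in [7]. These works do not determine how many moments of a given network one input can regulate.

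This number is determined here, for almost all rate constants, in mass-action networks with at most two reactants per reaction, degradation of every species and a linear drift condition. The input is a production rate, and tracking is required at the sampling instants. The number is infinite as soon as a bimolecular reaction lies between the input and the output. Otherwise, it is the largest number of output molecules that one input molecule can produce. The reactions responsible for the moment closure problem are therefore also a source of controllability. No closure or truncation is used.

Several ideas are borrowed. Statements for generic parameters go back to Lin [8]. The controller combines a generalized hold [9] with low-gain integral action [10], and the passage from Lie brackets to nonsingular inputs follows [11], [12]. Separating transitions by their spectral gaps is a technique from quantum control [13, Prop. 3.1], where one anharmonic term is known to give universality [14]. The main work below is to derive the required gap, coupling and observability properties from the reaction graph alone.

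*Outline:* Section II states the problem and the main result. Section III proves the limitation and reduces tracking to a rank condition, which is verified in Section IV. Section V gives examples.

*Notations:* $\mathbb N=\{0,1,\dots\}$ and $e_i$ is the $i$-th unit vector. For $\alpha\in\mathbb N^N$, we write $|\alpha|=\sum_i\alpha_i$ and $x^{\underline\alpha}=\prod_i x_i(x_i-1)\cdots(x_i-\alpha_i+1)$. Measures act on the left, so that $pg=\sum_xp(x)g(x)$, and $\delta_x$ is the unit mass at $x$. Finally, $\mathrm{ad}_YZ=[Y,Z]=YZ-ZY$.

## II. Problem Statement

### A. General framework

Consider species $S_1,\dots,S_N$ with copy numbers $X(t)\in\mathbb N^N$ and the following reactions:

- The actuation $R_0:\emptyset\to S_1$ fires at a measurable rate $u(t)\in[0,\bar u]$. We set $\nu_0=0$ and $\nu_0'=s_0=e_1$.
- Each species is degraded, $S_i\to\emptyset$, with propensity $\gamma_ix_i$.
- For $r=1,\dots,M$, the reaction $R_r:\nu_r\to\nu_r'$ has $|\nu_r|\le2$, stoichiometry $s_r=\nu_r'-\nu_r\ne0$ and propensity $k_rx^{\underline{\nu_r}}$.

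Two assumptions are made throughout.

**(A1)** The species can be ordered so that each is a product of one of $R_0,\dots,R_M$ whose reactants all come earlier.

**(A2)** There is $v\in\mathbb R^N_{>0}$ such that $v^Ts_r\le0$ whenever $|\nu_r|=2$, and $\sum_{r:\nu_r=e_i}k_rv^Ts_r<\gamma_iv_i$ for every $i$.

Assumption (A1) only discards species that can never be made from the empty state. Assumption (A2) is a linear drift condition of the type used in [15]. The positive rate constants $(\gamma,k)$ that satisfy it form an open set $\mathcal P$, assumed nonempty.

### B. Control law and admissible references

The output species is $S_\ell$. As in [2], its moments are measured exactly:
$$y(t)=\mathbf E[f(X(t))],\qquad f(x)=(x_\ell,x_\ell^2,\dots,x_\ell^n).$$
Initial distributions are assumed to have finite moments of order $n$.

The *admissible set* $\mathcal A_n$ consists of the accumulation points of $y(t)$ as $t\to\infty$, over all inputs and initial distributions. A controller driven by population moments generates a deterministic input, so it cannot track any reference outside $\mathcal A_n$.

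Given a reference $\mu\in\mathbb R^n$, the control law is
$$u(jT+t)=w_0(t)+\sum_{i=1}^nI_{j,i}\,w_i(t),\quad 0\le t<T,\qquad I_{j+1}=\Pi\big(I_j+\varepsilon(\mu-y(jT))\big).\tag{1}$$
Here $T,\varepsilon>0$ and the profiles $w_i$ are piecewise constant. The map $\Pi$ is the projection onto a closed Euclidean ball $\mathcal B$ centered at $0$, on which (1) must give $u\in[0,\bar u]$.

A reference $\mu_*$ is *robustly trackable* if one controller (1) achieves $y(jT)\to\mu$ exponentially for every initial distribution, every $I_0\in\mathcal B$, all $\mu$ near $\mu_*$ and all rate constants near the nominal ones. These references form an open subset of $\mathbb R^n$ contained in $\mathcal A_n$.

### C. Main result

Draw an arc $i\to j$ if some $R_r$ has $S_i$ as a reactant and changes $S_j$, that is, $s_{rj}\ne0$. Let $\mathcal D$ be the set of vertices reachable from $1$, and $\mathcal U$ the set of vertices from which $\ell$ is reachable. Paths of length zero are allowed. A reaction is *effective* if it has a reactant in $\mathcal D$ and changes a species in $\mathcal U$.

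The *index* $d$ is $\infty$ if some bimolecular reaction is effective. Otherwise, $d$ is the supremum of $x_\ell$ over the states reachable from $e_1$ by reactions with exactly one reactant.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) If $n>d$, then for every $(\gamma,k)\in\mathcal P$ the set $\mathcal A_n$ lies in an algebraic hypersurface, and no reference is robustly trackable.*

*(b) For Lebesgue-almost every $(\gamma,k)\in\mathcal P$, every $\bar u>0$ and every integer $1\le n\le d$, the robustly trackable references form a nonempty open subset of $\mathbb R^n$ that is dense in $\mathcal A_n$.* △

Part (a) is Proposition 3. Part (b) follows from Propositions 5 and 11.

## III. Moment control

### A. Preliminaries

Let $P_u(t)$ be the transition matrix over $[0,t]$. The input enters the generator through the term $u(t)B$, where
$$Bg(x)=g(x+e_1)-g(x).$$
For an integer $q\ge1$, set $V_q(x)=(1+v^Tx)^q$ and $\|p\|_q=\sum_x|p(x)|V_q(x)$.

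**Lemma 2.** *There are $C,c>0$, independent of the input and locally uniform in the rate constants, such that*
$$\|pP_u(t)\|_q\le C\|p\|_q,\qquad\text{and}\qquad \|pP_u(t)\|_q\le Ce^{-ct}\|p\|_q\ \text{ if }p1=0.\tag{2}$$
*The operator $P_u(t)$ extends to an entire function of $u\in L^1[0,t]$. For fixed $p$, the measure $pP_u(t)$ and its directional derivatives in $u$ are jointly continuous in $u$ and the rate constants. The same holds if some $k_r$ vanish.* △

*Proof.* By (A2), bimolecular reactions do not increase $V_q$, and the generator applied to $V_q$ is at most $c_1-c_2V_q$ with $c_2>0$. This gives non-explosion and the first bound. Since every species is degraded, the probability of being at $0$ after one time unit is bounded below on finite sets of initial states, uniformly in $u$.

We use the following result [16, Thm. 1.3]. Suppose that a kernel satisfies $PV\le aV+b$ with $a<1$, and that $P(x,\cdot)\ge\kappa\delta_0$ on $\{V\le R\}$ for some $\kappa>0$ and $R>2b/(1-a)$. Then $P$ strictly contracts differences of probability measures in the total variation norm weighted by $1+\beta V$. Both $\beta>0$ and the contraction factor depend only on $a,b,\kappa,R$. Applying this on successive unit intervals gives the second bound.

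Let $E=\mathrm{Id}+B$, which is bounded for $\|\cdot\|_q$. Conditioning on the firing times of $R_0$ gives
$$P_u(t)=e^{-\int_0^tu}\sum_{m\ge0}\ \int_{0<t_1<\dots<t_m<t}P_0(t_1)EP_0(t_2-t_1)\cdots EP_0(t-t_m)\prod_iu(t_i)\,dt_i .$$
The $m$-th term has norm at most $C_1^{m+1}\|u\|_{L^1}^m/m!$, so the series is entire.

The measure $\delta_xP_0(t)$ is continuous in the rates in total variation, by non-explosion and continuity of the probabilities of finite jump sequences. It is bounded in $\|\cdot\|_{q+1}$, hence continuous in $\|\cdot\|_q$. Continuity extends to all $p$ by density, and to the series by dominated convergence. ∎

Take $q=n$ and $T$ such that $Ce^{-cT}\le1/2$. Each input on $[0,T]$ then has a unique periodic distribution $\pi_u=\pi_uP_u(T)$. It is the limit of $\delta_0P_u(T)^j$, uniformly in $u$ and locally uniformly in the rates, so $\|\pi_u\|_n\le C$. Since $\mathrm{Id}-P_u(T)$ is invertible on measures of zero mass, $\pi_u$ is analytic in $u$, with directional derivative
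$$\partial\pi_u=\pi_u\,\partial P_u(T)\sum_{j\ge0}P_u(T)^j.\tag{3}$$
The periodic output $F_T(u):=\pi_uf$ and its directional derivatives are therefore jointly continuous in $u$ and the rates.

### B. Fundamental limitations

**Proposition 3.** *Theorem 1(a) holds.* △

*Proof.* A reaction that changes a species in $\mathcal U$ has all its reactants in $\mathcal U$, so these species form a Markov process. Since $d<\infty$, each reaction of this process that has a reactant in $\mathcal D$ is unimolecular, and its products are in $\mathcal D$. The descendants of each molecule injected by $R_0$ thus evolve independently of all other molecules. In distribution,
$$X_\ell(t)=X^0_\ell(t)+\sum_{t_i\le t}Y_i(t-t_i),$$
where $X^0$ is the process with $u=0$, the $t_i$ form a Poisson process of intensity $u$, and the $Y_i$ are independent copies of a process $Y$ with $0\le Y\le d$.

The $j$-th factorial cumulant of the sum is $\int_0^t\mathbf E[Y(t-s)^{\underline j}]\,u(s)\,ds$, which vanishes for $j=d+1$. The factorial cumulant of order $d+1$ of $X_\ell(t)$ thus equals that of $X^0_\ell(t)$. By (2), it tends to a constant independent of the input and the initial distribution. This cumulant is $y_{d+1}$ plus a polynomial in $y_1,\dots,y_d$, which gives the hypersurface. A hypersurface contains no nonempty open set. ∎

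### C. Stabilization and output tracking

Fix a constant input $u_0$, with generator $L$ and stationary distribution $\pi$. Let
$$\mathcal Z=\{\mathrm{ad}_{C_1}\cdots\mathrm{ad}_{C_m}B:\ m\ge0,\ C_i\in\{L,B\}\}.$$
Its span is the ideal generated by $B$ in the Lie algebra of $L$ and $B$. The *rank condition* is
$$\det\big[\pi Z_if_j\big]_{i,j=1}^n\ne0\quad\text{for some }Z_1,\dots,Z_n\in\mathcal Z.\tag{R}$$
The only property of $f$ used in this subsection is $\|f\|=O(V_n)$.

**Lemma 4.** *Assume (R) for some $u_0\in(0,\bar u)$. There are $\tau>0$ and piecewise constant functions $u^\circ,w_1,\dots,w_n$ on $[0,\tau]$, with $0<u^\circ<\bar u$, such that $I\mapsto\pi P_{u^\circ+\sum I_iw_i}(\tau)f$ has an invertible derivative at $0$.* △

*Proof.* Let $Z_i$ have $m_i$ letters, and let $q=\max m_i$. Regard the $Z_i$ as elements of the free associative algebra on two letters $\mathsf L,\mathsf B$, modulo words of length greater than $q$. For a piecewise constant $w:[0,t_w]\to\mathbb R$, define
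$$\dot\Phi=\Phi(\mathsf L+w\mathsf B),\quad \Phi(0)=1,\qquad E_w=\mathrm{span}\{\Phi(t)\mathsf B\Phi(t)^{-1}:0\le t\le t_w\}.$$
Choose $w$ and $t_w>0$ to maximize $\dim E_w$. Rescaling $\mathsf B$ is an automorphism, so we may assume $0<u_0+w<\bar u$.

Prolonging $w$ cannot enlarge $E_w$. Hence $\Phi(t_w)^{-1}E_w\Phi(t_w)$ contains $G\mathsf BG^{-1}$ for every product $G=\prod_je^{t_j(\mathsf L+a_j\mathsf B)}$ with $t_j\ge0$ and $a_j\in\mathbb R$. Differentiating at $t_j=0$ shows that it contains the Lie ideal generated by $\mathsf B$. This ideal is invariant under conjugation by $\Phi(t_w)$, so each $Z_i$ lies in $E_w$.

There are therefore piecewise constant $\tilde w_i$ with $\int\tilde w_i\,\Phi\mathsf B\Phi^{-1}dt=Z_i$. By variation of constants, the derivative of $\Phi(t_w)$ in the direction $\tilde w_i$ is $Z_i\Phi(t_w)$.

Now apply $u(t)=u_0+(w+\sum_iI_i\tilde w_i)(t/h)$ on $[0,ht_w]$. Iterate Dynkin's formula $q+1$ times, which is allowed because (2) bounds all moments. This expresses $\pi P_u(ht_w)f$ as $\pi\Phi(t_w)f$, with $(\mathsf L,\mathsf B)$ replaced by $(hL,hB)$, plus a remainder. The remainder is a $(q+1)$-fold time integral, so by Lemma 2 it is $O(h^{q+1})$ together with its $I$-derivatives.

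The derivative with respect to $I_i$ at $0$ is thus $h^{m_i}(\pi Z_if+O(h))$. By (R), these vectors are independent for small $h$. ∎

**Proposition 5.** *If (R) holds for some $u_0\in(0,\bar u)$, then the robustly trackable references are dense in $\mathcal A_n$.* △

*Proof.* *Step 1: a nonsingular periodic input.* Let $u^T$ equal $u_0$ on $[0,T-\tau)$, followed by $u^\circ$. Shift the $w_i$ to the final interval and extend them by zero. As $T\to\infty$, (2) gives $\pi_{u^T}P_{u_0}(T-\tau)\to\pi$, and the sum in (3) tends to the identity on measures of zero mass. The Jacobian of $F_T$ at $u^T$ in the directions $w_i$ thus tends to that of Lemma 4. It is invertible for all large $T$.

*Step 2: density.* Let $\mu\in\mathcal A_n$ be an accumulation point of a trajectory $y$, and let $\eta>0$. If $u'$ is the input of this trajectory on $[t-T,t]$, then $\|F_T(u')-y(t)\|=O(e^{-cT})$ uniformly in $t\ge T$. Choosing first $T$ and then $t$ gives $\|F_T(u')-\mu\|<\eta$. By continuity in $L^1$, we may take $u'$ piecewise constant.

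Along the segment $(1-\theta)u'+\theta u^T$, the Jacobian determinant is analytic in $\theta\in[0,1]$ and nonzero at $\theta=1$. It is therefore nonzero for all small $\theta>0$. Such a $\theta$ gives an input $w_0$ with values in $(0,\bar u)$ and a reference $\mu_*=F_T(w_0)$ with $\|\mu_*-\mu\|<\eta$.

*Step 3: $\mu_*$ is robustly trackable.* Recombine the $w_i$ so that $F(I)=F_T(w_0+\sum I_iw_i)$ satisfies $DF(0)=\mathrm{Id}$. Choose the radius $\delta$ of $\mathcal B$ so small that the inputs are admissible and $\|DF-\mathrm{Id}\|\le1/4$ on $\mathcal B$.

For nearby rates and references $\mu'$, we have $\|DF-\mathrm{Id}\|\le1/2$ and $\|F(0)-\mu'\|\le\delta/2$. The map $I\mapsto I+\mu'-F(I)$ is then a $1/2$-contraction of $\mathcal B$ into itself. Its fixed point $I_*$ satisfies $F(I_*)=\mu'$.

Let $a_j=\|I_j-I_*\|$. Let $b_j$ be the $\|\cdot\|_n$-distance between the law of $X(jT)$ and the periodic distribution associated with $I_j$. The projection $\Pi$ is nonexpansive, and the periodic distribution is Lipschitz in $I$ by (3). For $\varepsilon\le1$, this gives
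$$a_{j+1}\le(1-\varepsilon/2)a_j+C_2\varepsilon b_j,\qquad b_{j+1}\le b_j/2+C_2\varepsilon(a_j+b_j),$$
where $C_2$ is independent of the initial conditions and locally uniform in the rates. For small $\varepsilon$, the quantity $a_j+b_j/(4C_2)$ is multiplied by at most $1-\varepsilon/4$ at each step. Hence $y(jT)\to\mu'$ exponentially. ∎

## IV. Verification of the rank condition

### A. Preliminaries

The generator is diagonalized over a ring of formal power series. This ring is an integral domain, so the factors of a product can be shown to be nonzero separately, each in a convenient parameter regime.

Write $k_0=u_0$ and treat all rate constants as indeterminates. Let
$$\mathcal K=\mathbb R(\gamma)[[k_0,\dots,k_M]],\qquad \mathcal V=\mathbb R(\gamma)[x][[k_0,\dots,k_M]],$$
and let $\mathfrak m$ be the ideal generated by the $k_r$. The *order* of a series is its lowest total degree in $k$.

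We have $L=L_\gamma+\sum_{r=0}^Mk_rL_r$. Vandermonde's identity gives
$$L_\gamma x^{\underline\alpha}=-(\gamma^T\alpha)\,x^{\underline\alpha},\qquad L_rx^{\underline\alpha}=\sum_{\beta\le\alpha}\binom\alpha\beta\Big((\nu_r')^{\underline\beta}-\nu_r^{\underline\beta}\Big)\,x^{\underline{\alpha-\beta+\nu_r}}.\tag{4}$$
The $\gamma^T\alpha$ are distinct in $\mathbb R(\gamma)$. Solving order by order, which requires division only by the $\gamma^T(\alpha-\beta)$ with $\beta\neq\alpha$, we obtain
$$L\psi_\alpha=-\lambda_\alpha\psi_\alpha,\qquad \psi_\alpha=x^{\underline\alpha}+O(\mathfrak m),\qquad\lambda_\alpha=\gamma^T\alpha+O(\mathfrak m).$$
These series are unique if the coefficient of $x^{\underline\alpha}$ in $\psi_\alpha$ is $1$. In particular, $\psi_0=1$ and $\lambda_0=0$.

Each $g\in\mathcal V$ has a unique expansion $g=\sum_\alpha(\phi_\alpha g)\psi_\alpha$, which is finite modulo each power of $\mathfrak m$. Since $\lambda_\alpha$ is a unit for $\alpha\ne0$, $\phi_0$ is the only $\mathcal K$-linear functional with $\phi_01=1$ and $\phi_0L=0$.

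For an operator $Z$, put $Z_{\alpha\beta}=\phi_\alpha Z\psi_\beta$. Then
$$[L,Z]_{\alpha\beta}=(\lambda_\beta-\lambda_\alpha)Z_{\alpha\beta}.\tag{5}$$

These series need not converge. The next lemma links them to the actual process, through the classical perturbation expansion of stationary distributions [17].

**Lemma 6.** *Suppose that no nonzero $g=\sum_{j=1}^na_jx_\ell^j$ with $a_j\in\mathcal K$ satisfies $\phi_0Zg=0$ for all $Z\in\mathcal Z$. Then (R) holds for almost every $(\gamma,k,u_0)\in\mathcal P\times(0,\infty)$.* △

*Proof.* By linear algebra over the fraction field of $\mathcal K$, some determinant $\Delta=\det[\phi_0Z_if_j]$ is nonzero.

Fix real rate constants, and multiply each $k_r$ with $|\nu_r|\le1$, including $k_0$, by $\sigma\in[0,1]$. The generator becomes $L^\sigma=L'+\sigma L''$, where $L''$ has affine propensities. Assumption (A2) persists with the same $v$. Let $\pi^\sigma$ be the stationary distribution.

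We first show that $\pi^\sigma g$ is analytic in $\sigma$ for every polynomial $g$. For small $\theta>0$, the function $W=e^{\theta v^Tx}$ satisfies
$$L^\sigma W\le C_3-c_3(1+|x|)W,\qquad c_3>0,\tag{6}$$
and so does $W^2$. In particular, $\pi^\sigma W^2<\infty$.

Fix $\sigma_0\in[0,1]$, and let $\tau_0$ be the hitting time of $0$ for $L^{\sigma_0}$. Since $0$ is accessible from every state, (6) gives $\mathbf E_x\tau_0=O(W(x))$. Dynkin's formula then gives $\mathbf E_x\int_0^{\tau_0}(1+|X|)W(X)\,dt=O(W(x))$. Define
$$Gg(x)=\mathbf E_x\int_0^{\tau_0}\big(g(X(t))-\pi^{\sigma_0}g\big)\,dt .$$
The operator $G$ is bounded from the space of functions that are $O((1+|x|)W)$ to the space of functions that are $O(W)$. It solves $L^{\sigma_0}Gg=\pi^{\sigma_0}g-g$, and $L''G$ is bounded on the first space.

The identity $\pi^\sigma L^\sigma Gg=0$ holds by absolute convergence, and reads $\pi^\sigma(\mathrm{Id}-(\sigma-\sigma_0)L''G)=\pi^{\sigma_0}$. For $\sigma$ near $\sigma_0$, it follows that
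$$\pi^\sigma g=\sum_{m\ge0}(\sigma-\sigma_0)^m\,\pi^{\sigma_0}(L''G)^mg.\tag{7}$$
The determinant in (R), denoted $\Delta(\sigma)$, is thus analytic on $[0,1]$.

Take now $\sigma_0=0$, so that $\pi^0=\delta_0$. Under $L'$ the quantity $v^TX$ never increases, so each value $Gg(x)$ is obtained from a finite linear system. This system remains nonsingular at $k=0$. The $m$-th coefficient in (7) is therefore rational in the rates, regular at $k=0$, and homogeneous of degree $m$ in the scaled rates.

Expanding these coefficients in $k$ and summing them gives a normalized formal functional that annihilates $L$. This functional must be $\phi_0$. Since $\Delta\ne0$, some Taylor coefficient of $\Delta(\sigma)$ at $0$ is a nonzero rational function of the rates.

Consequently, for almost all rates, $\Delta(\sigma)$ has finitely many zeros in $[0,1]$. By Fubini's theorem, for almost every $\sigma$, (R) holds almost everywhere on the image of $\mathcal P\times(0,\infty)$ under the scaling. Letting $\sigma\to1$ along a sequence of such values covers this open set. ∎

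### B. Coupling and observability of the modes

Let $A(z)=-\mathrm{diag}(\gamma)z+\sum_{r=0}^Mk_rs_rz^{\nu_r}$ be the deterministic vector field. It has a unique zero $\bar z$ with entries in $\mathfrak m$. Set $J=DA(\bar z)$.

**Lemma 7.** *Let $Q=\mathrm{Id}+O(\mathfrak m)$ be such that $QJQ^{-1}$ is diagonal. If the graph has a path from $i$ to $j$, then $Q_{ji}\ne0$ and $(Q^{-1})_{ji}\ne0$.* △

*Proof.* Put $\tilde k_r=k_r\gamma^{-\nu_r}$ and $\zeta_i=\gamma_i\bar z_i$. The equilibrium equations become
$$\zeta=\sum_rs_r\omega_r,\qquad\omega_r=\tilde k_r\zeta^{\nu_r}.$$
Thus $\zeta$ and $\omega$ are series in $\tilde k$ whose coefficients do not involve $\gamma$.

Let $\mathcal N=\{r:\omega_r\ne0\}$. For $r\in\mathcal N$, the indeterminate $\tilde k_r=\omega_r/\zeta^{\nu_r}$ is a rational function of $(\omega_{r'})_{r'\in\mathcal N}$. Counting transcendence degrees shows that these $\omega_{r'}$ are algebraically independent over $\mathbb R$. Hence $\zeta_j\ne0$ whenever a reaction in $\mathcal N$ changes $S_j$. Induction along the order in (A1) shows that all $\zeta_j$ and all $\omega_r$ are nonzero.

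For $i\ne j$, we have
$$J_{ji}=\gamma_iH_{ji},\qquad H_{ji}=\zeta_i^{-1}\sum_rs_{rj}\nu_{ri}\,\omega_r\in\mathbb R[[\tilde k]].$$
By independence of the $\omega_r$, $H_{ji}\ne0$ exactly when $i\to j$ is an arc. Take the order of $H_{ji}$, which is at least $1$, as the length of this arc.

The lemma is clear for $i=j$, so let $i\ne j$. The $i$-th column $\rho$ of $Q^{-1}$ is an eigenvector of $J$, and
$$\rho_m=\frac{\sum_{m'\ne m}J_{mm'}\rho_{m'}}{\gamma_m-\gamma_i+O(\mathfrak m)}\qquad(m\ne i).$$
Iterating expresses $\rho_j$ as a sum over walks from $i$ to $j$. The terms of least possible order add up to
$$\frac{\gamma_i}{\gamma_j-\gamma_i}\ \sum_{\text{shortest paths }P}c_P(\tilde k)\prod_{m\text{ interior to }P}\frac{\gamma_m}{\gamma_m-\gamma_i},$$
where each $c_P$ is a nonzero real polynomial.

A shortest path is determined by its set of vertices, since they appear in order of their distance from $i$. The ratios $\gamma_m/(\gamma_m-\gamma_i)$, $m\neq i$, are algebraically independent. The sum is therefore nonzero. The same argument applies to the $j$-th row of $Q$, with the ratios $\gamma_m/(\gamma_m-\gamma_j)$. ∎

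**Lemma 8.** *(i) If $i\in\mathcal D$, then $B_{\alpha,\alpha+e_i}\ne0$ for every $\alpha$.*

*(ii) If $\alpha^1,\dots,\alpha^n$ are supported in $\mathcal U$ and $|\alpha^i|=i$, then $\det[\phi_{\alpha^i}x_\ell^j]_{i,j=1}^n\ne0$.* △

*Proof.* We pass to the large-volume limit. Substitute $x=z/h$ and $k_r\mapsto h^{|\nu_r|-1}k_r$. The operators $L$ and $B/h$ then preserve polynomials in $(z,h)$, order by order in $k$. At $h=0$ they reduce to $A(z)\cdot\nabla$ and $\partial/\partial z_1$.

The construction of the eigenfunctions divides only by elements of $\mathbb R(\gamma)$. Hence $h^{|\alpha|}\psi_\alpha$ and $h^{-|\alpha|}\phi_\alpha$ can also be evaluated at $h=0$, and it suffices to prove nonvanishing there.

At $h=0$, the operator $L$ is a derivation. Let $\eta_i$ be the eigenfunction indexed by $e_i$. The eigenfunction indexed by $\alpha$ is then a unit multiple of $\eta^\alpha$. Evaluating and differentiating $A\cdot\nabla\eta_i=-\lambda_{e_i}\eta_i$ at $\bar z$ shows that $\eta(\bar z)=0$ and that $Q=D\eta(\bar z)$ satisfies the hypothesis of Lemma 7.

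For (i), the coefficient of $\eta^\alpha$ in $\partial\eta^{\alpha+e_i}/\partial z_1$ is $(\alpha_i+1)Q_{i1}$. It is nonzero by Lemma 7.

For (ii), replace $z_\ell^j$ by $(z_\ell-\bar z_\ell)^j$, which leaves the determinant unchanged. We have
$$z_\ell-\bar z_\ell=\sum_m(Q^{-1})_{\ell m}\eta_m+\text{terms of higher degree in }\eta.$$
The matrix is therefore triangular. Each diagonal entry is a unit times a product of factors $(Q^{-1})_{\ell m}$ with $m\in\mathcal U$. These factors are nonzero by Lemma 7. ∎

### C. Bimolecular reactions

An effective bimolecular reaction destroys the additivity of the spectrum.

**Lemma 9.** *If some bimolecular reaction is effective, then there are $a,b\in\mathcal D\cap\mathcal U$, possibly equal, such that*
$$\lambda_{me_a+e_b}-\lambda_{me_a}-\lambda_{e_b}\ne0\quad\text{for all }m\ge1.\tag{8}$$
△

*Proof.* Let $R_r$ be effective, with $\nu_r=e_a+e_c$ and $a\in\mathcal D$. Both $a$ and $c$ lie in $\mathcal U$. Since $s_r\neq0$ and $v^Ts_r\le0$, we do not have $\nu_r'\ge\nu_r$.

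*Case $c\in\mathcal D$.* Take $b=c$. The diagonal term in (4) is the one with $\beta=\nu_r$, and its coefficient is $-\alpha^{\underline{\nu_r}}$. The coefficient of the monomial $k_r$ in $\lambda_\alpha$ is thus $\alpha^{\underline{\nu_r}}$. Its coefficient in (8) is $m$ if $a\ne c$, and $2m$ if $a=c$.

*Case $c\notin\mathcal D$.* Take $b=a$. The reaction $R_r$ changes no species outside $\mathcal D$. It therefore leaves $S_c$ unchanged and removes one molecule of $S_a$.

Let $x'$ denote the coordinates outside $\mathcal D$. The operator $L$ preserves functions of $x'$. On these functions, $L$ and $\phi_0$ involve no reaction with a reactant in $\mathcal D$. Set to zero the constants $k_{r'}$ of all such reactions, except $k_r$.

The polynomials in $(x_a,x')$ of degree at most $m$ in $x_a$ are now invariant, so $\psi_{me_a}$ is a series of such polynomials. Its coefficient $g(x')$ of $x_a^m$ satisfies
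$$(L-mk_rx_c)\,g=-(\lambda_{me_a}-m\gamma_a)\,g .$$
Normalize $\phi_0g=1$. Then $g=1-mk_r\chi+O(k_r^2)$, where $L\chi=\phi_0x_c-x_c$ and $\phi_0\chi=0$. Applying $\phi_0$ to the eigenvalue equation gives
$$\lambda_{me_a}=m\gamma_a+mk_r\,\phi_0x_c-m^2k_r^2\,\phi_0(x_c\chi)+O(k_r^3).$$
The coefficient of $k_r^2$ in (8) is $-2m\,\phi_0(x_c\chi)$. It remains to show that this is nonzero, which may be done in the original network.

Put $p(0)=1$. For $x\ne0$, let $p(x)$ be the sum of the weights of the reaction sequences from $0$ to $x$ that do not return to $0$. The weight of a sequence is the product, over its steps, of the propensity divided by the total exit rate of the state entered. These exit rates are units, and finitely many sequences contribute at each order. The measure $p$ solves the balance equations, so $\phi_0$ is a unit multiple of $p$.

The lowest-order part of each weight is positive at positive rates, so these parts cannot cancel. Sums of states reachable from $0$ are reachable, so (A1) provides a reachable state with $x_c\ge1$. Let $o$ be the least order of $p(x)$ over such states. Since $\chi=x_c/\gamma_c+O(\mathfrak m)$,
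$$\sum_xp(x)\,x_c\,\chi(x)=\gamma_c^{-1}\sum_xp(x)\,x_c^2+O(\mathfrak m^{o+1}).$$
The right-hand side has order exactly $o$, and is thus nonzero. ∎

### D. Unimolecular reactions

**Lemma 10.** *Suppose that a state with $x_\ell\ge j\ge1$ is reachable from $e_1$ by reactions with exactly one reactant. Then $B_{0\alpha}\ne0$ for some $\alpha$ supported in $\mathcal U$ with $|\alpha|=j$.* △

*Proof.* Set $k_r=0$ whenever $|\nu_r|\ne1$. Then $\phi_0=\delta_0$, and $B_{0\alpha}$ is the coefficient $c_{e_1}$ in $\psi_\alpha=\sum_\beta c_\beta x^{\underline\beta}$.

Write $\beta\rightsquigarrow\beta'$ if $\beta'\ne\beta$ is obtained from $\beta$ by replacing one molecule with a nonempty sub-multiset of its products in some unimolecular reaction. By (4), these are exactly the cases in which $x^{\underline\beta}$ occurs off the diagonal in $Lx^{\underline{\beta'}}$. Its coefficient $K_{\beta\beta'}$ is a nonzero linear form in $k$ with nonnegative coefficients. Moreover $|\beta|\le|\beta'|$, and $\beta$ is supported in $\mathcal U$ whenever $\beta'$ is.

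Marking $j$ output molecules and keeping only their ancestors gives a chain from $e_1$ to $je_\ell$. Among the $\alpha$ supported in $\mathcal U$ with $|\alpha|=j$, choose one reached from $e_1$ by a chain of least length $m$. On every chain of length $m$ from $e_1$ to $\alpha$, all earlier elements have $|\beta|<j$.

The eigenvalue equation reads
$$c_\alpha=1,\qquad c_\beta=\frac{\sum_{\beta\rightsquigarrow\beta'}K_{\beta\beta'}c_{\beta'}}{\gamma^T(\beta-\alpha)+O(\mathfrak m)}\quad(\beta\ne\alpha).$$
The part of $c_{e_1}$ of degree $m$ is a sum over the chains of length $m$. At $\gamma=(1,\dots,1)$ and positive $k$, every term is finite and has sign $(-1)^m$. Hence $c_{e_1}\ne0$. ∎

### E. The rank condition

**Proposition 11.** *For almost every $(\gamma,k)\in\mathcal P$ and every integer $1\le n\le d$, condition (R) holds for almost every $u_0>0$.* △

*Proof.* By Lemma 6 and Fubini's theorem, it suffices to show the following. If $g=\sum_{j=1}^na_jx_\ell^j$ satisfies $\phi_0Zg=0$ for all $Z\in\mathcal Z$, then $g=0$.

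Let $\overline{\mathcal Z}$ be the set of pointwise $\mathfrak m$-adic limits of $\mathcal K$-linear combinations of elements of $\mathcal Z$. A $\mathcal K$-linear operator never lowers the order, so such limits commute with products. Thus $\overline{\mathcal Z}$ is a Lie algebra, it is stable under $\mathrm{ad}_L$, and $\phi_0Zg=0$ for all $Z\in\overline{\mathcal Z}$.

For $\xi\in\mathbb N^N$, let $B^\xi$ keep only the entries $B_{\alpha,\alpha+\xi}$ of $B$. This means that
$$\phi_\alpha B^\xi=B_{\alpha,\alpha+\xi}\,\phi_{\alpha+\xi}.\tag{9}$$
We claim that $B^\xi\in\overline{\mathcal Z}$. Fix $q$ and finitely many columns of $B$. Only finitely many of their entries $B_{\alpha\beta}$ are nonzero modulo $\mathfrak m^q$.

Choose a polynomial $P$ over $\mathbb R(\gamma)$ that is congruent to $1$ modulo $(t-\gamma^T\xi)^q$, and to $0$ modulo $(t-\gamma^T(\beta-\alpha))^q$ for each of these entries with $\beta-\alpha\ne\xi$. By (5), $P(\mathrm{ad}_L)B$ agrees with $B^\xi$ modulo $\mathfrak m^q$ on the chosen columns. This proves the claim.

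By Lemma 8(ii), it remains to find, for each $j=1,\dots,n$, some $\alpha^j$ supported in $\mathcal U$ with $|\alpha^j|=j$ and $\phi_{\alpha^j}g=0$.

If no bimolecular reaction is effective, take $\alpha^j$ from Lemma 10. Then $0=\phi_0B^{\alpha^j}g=B_{0\alpha^j}\,\phi_{\alpha^j}g$, as required.

Otherwise, take $a,b$ from Lemma 9 and define
$$Y=P(\mathrm{ad}_L)B^{e_b},\qquad P(t)=\prod_{m=1}^n\big(t-\lambda_{me_a+e_b}+\lambda_{me_a}\big).$$
By (5) and (9), $\phi_0(B^{e_a})^mY=0$ for $1\le m\le n$. On the other hand, $\phi_0Y=P(\lambda_{e_b})B_{0e_b}\phi_{e_b}$. This is a nonzero multiple of $\phi_{e_b}$, by (8) and Lemma 8(i).

Let $Z=[\cdots[[Y,B^{e_a}],B^{e_a}],\dots,B^{e_a}]$, with $j-1$ brackets. Then $Z\in\overline{\mathcal Z}$ and $\phi_0Z=\phi_0Y(B^{e_a})^{j-1}$. By Lemma 8(i), this is a nonzero multiple of $\phi_{\alpha^j}$ with $\alpha^j=(j-1)e_a+e_b$. Hence $\phi_{\alpha^j}g=0$. ∎

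Every interval $(0,\bar u)$ therefore contains a value $u_0$ to which Proposition 5 applies. This completes the proof of Theorem 1.

## V. Examples

### A. Gene expression

For many gene circuits there are no exceptional rate constants, and statistics other than moments can be regulated.

**Proposition 12.** *Suppose that $R_1,\dots,R_M$ each have at least one reactant and satisfy $s_{r\ell}\le1$. Suppose also that states with arbitrarily large $x_\ell$ are reachable from $e_1$ when $u=0$. Then the conclusion of Theorem 1(b) holds for every $(\gamma,k)\in\mathcal P$ and every $n$. It also holds when $f_1,\dots,f_n$ are bounded functions of $x_\ell$ that are linearly independent modulo constants.* △

*Proof.* At $u_0=0$, we have $\pi=\delta_0$. Let $g$ be a nontrivial linear combination of the $f_j$, shifted so that $g(0)=0$. Then $\pi(\mathrm{ad}_L^mB)g=(-1)^m(L^mg)(e_1)$.

Let $j$ be the least value of $x_\ell$ at which $g$ is nonzero. Let $m$ be the least number of jumps leading from $e_1$ to $\{x_\ell\ge j\}$. Every such sequence of $m$ jumps ends with $x_\ell=j$, so $(L^mg)(e_1)$ is a positive multiple of $g(j)$.

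Thus (R) holds at $u_0=0$, and by continuity for small $u_0>0$. Proposition 5 applies. ∎

The circuit of [2] has mRNA $S_1$, protein $S_2$ and translation $S_1\to S_1+S_2$ at rate $k_p$. Assumption (A2) holds for all rates, with $v_2/v_1$ small. Transcription alone therefore regulates any finite number of protein moments, or the probabilities of $X_2=1,\dots,n$, on an open and dense set of admissible references. The same holds for the dimer when $2S_2\to S_3$ is added.

The restriction to sampling instants cannot be removed. If the protein mean is held at $\mu$ at all times, the mean equations force $u$ to be constant. The variance then tends to $(1+k_p/(\gamma_1+\gamma_2))\mu$, which is why a second input is needed in [2].

### B. Other networks

The dimerization $2S_1\to S_2$, whose mean is controlled in [3], has $d=\infty$ for either output. So does sequestration by a constitutive partner, $\emptyset\to S_2$ and $S_1+S_2\to\emptyset$. The conversion $S_1\to mS_2$ with output $S_2$ has $d=m$, so every positive finite index occurs.

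The exceptional set in Theorem 1(b) can be nonempty. The network
$$2S_1\to2S_2,\qquad S_1\to S_3,\qquad S_2\to S_3$$
with output $S_3$ has $d=\infty$. If $\gamma_1=\gamma_2$ and the two conversion rates are equal, then $(X_1+X_2,X_3)$ is a conversion network of index $1$. Only one moment can be regulated for these rates.

## VI. Conclusion

For at most bimolecular mass-action networks with degradation and linear drift, the number of output moments that one production rate can regulate at sampling instants has been determined for almost all rate constants. It depends only on the list of reactions, and one effective bimolecular reaction makes it infinite.

The controller is tuned to the reference and to a nominal model. No bound has been given on the sampling period, the robustness margin or the size of $\mathcal A_n$. Such bounds are the natural next step, together with the effect of finite cell samples, undegraded species such as promoter states, and the joint moments of several outputs.
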